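# Measure for Measure: A Short Proof of the Expressivity Bound for Flow Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan et al. (2025) show that, for strongly log-concave actions, a flow policy is at most a constant factor more sensitive to its observation than its velocity field is. Their proof uses four lemmas and an imported contractivity theorem. We give a one-page proof of the full statement, for all times and all admissible matrix norms, with the same constants. Dividing the action by an explicit scalar turns the flow into the gradient flow of a time-dependent convex function. Perturbations then accumulate without being amplified, and the bound follows from the triangle inequality. The one convexity fact required is proved here from the inequality of arithmetic and geometric means (AM–GM).

## 1 Introduction

A flow-based **generative control policy** (GCP) produces an action by integrating a velocity field that depends on the current observation. Integration composes the field with itself many times, so one might expect the policy to react much more sharply to the observation than the field does. The main theorem of Pan et al. (2025), their Theorem 1 and its formal version Theorem 2, rules this out for $\kappa$-log-concave actions: the gain is at most $\sqrt{1+\kappa^{-1}}$.

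Their argument constructs the fundamental matrix of the linearized flow, inverts it to derive Duhamel's formula, and bounds it by Grönwall's inequality. It then integrates a Jacobian estimate quoted from Daniels (2025). Log-concavity is used only inside that quoted estimate. This raises the question:

> Can the whole bound, including the step that uses log-concavity, be proved directly by elementary calculus?

### 1.1 Contributions

**Contribution 1 (A short, self-contained proof; Section 3 and Appendix A).** We prove the theorem in three steps:

- **S1.** *Smoothing:* Gaussian convolution preserves log-concavity, by AM–GM.
- **S2.** *Splitting:* completing a square writes the field as a dilation plus the gradient of a concave function.
- **S3.** *Rescaling:* dividing out the dilation leaves a nonexpansive flow.

The ingredients are classical and are credited in Section 4. The argument also bypasses an incorrect inequality in the original proof (Remark 3.1).

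**Contribution 2 (A convexity input is unavoidable; Appendix B).** The theorem implies the Brascamp–Lieb covariance bound $\mathrm{Cov}\preceq\kappa^{-1}\mathbf I$. Every complete proof therefore establishes or imports a fact at least that strong. In ours, S1 does this work.

**Takeaway.** The weight in the bound is a change of units. In the new units, the sensitivity of the policy is at most the time integral of the sensitivity of the field.

## 2 Preliminaries

Actions lie in $\mathbb R^d$, and observations $o$ lie in an open subset of $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm.

**Flow policies.** Given $o$, draw $A\sim\rho_1(\cdot\mid o)$ and an independent $Z\sim\mathrm N(0,\mathbf I)$. The interpolant and the ideal velocity field are

$$
I_t=(1-t)Z+tA,\qquad b^\star_t(x\mid o)=\mathbb E[\dot I_t\mid I_t=x,\,o].
$$

For $t<1$ we use the continuous version of $b_t^\star$ given by Bayes' rule. The flow $a_t=\Phi_{0,t}(z,o)$ solves

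$$
\dot a_t=b^\star_t(a_t\mid o),\qquad a_0=z, \tag{2.1}
$$

and the policy is $\pi^\star(z,o)=\Phi_{0,1}(z,o)$. The symbol $\nabla_o b^\star_t$ denotes the partial Jacobian, with the action held fixed.

**Regularity.** The theorem concerns derivatives in $o$. Like the original proof, we take the dependence on $o$ to be regular enough to differentiate (2.1). That is, $\nabla_o\Phi_{0,t}$ is absolutely continuous in $t\in[0,1]$, and the chain rule gives its time derivative almost everywhere. Joint continuity of $b^\star$, $\nabla_x b^\star$ and $\nabla_o b^\star$ is sufficient (Hartman, 2002, Chapter V).

**The scale.** For $\kappa>0$, set

$$
\sigma_t=\sqrt{\kappa(1-t)^2+t^2}.
$$

Up to a constant factor, this is the standard deviation of each coordinate of $I_t$ when $A\sim\mathrm N(0,\kappa^{-1}\mathbf I)$.

## 3 After rescaling, the flow does not amplify perturbations

**Theorem 1 (Informal; Pan et al., 2025).** *If each $\rho_1(\cdot\mid o)$ is $\kappa$-log-concave and $\|\nabla_o b^\star_t\|\le L$ in operator or Frobenius norm, then in the same norm*

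$$
\|\nabla_o\pi^\star(z,o)\|\le L\sqrt{1+\kappa^{-1}}.
$$

Appendix A contains the formal statement and the complete proof.

### 3.1 The Gaussian factor accounts for all expansion

A $\kappa$-log-concave density is a Gaussian of variance $\kappa^{-1}$ multiplied by a log-concave function $g$. The velocity field splits in the same way. The Gaussian contributes the dilation $(\dot\sigma_t/\sigma_t)\,x$, which does not depend on $o$. The function $g$ contributes the gradient of a concave function, which cannot push trajectories apart.

In the variable $a_t/\sigma_t$ the dilation disappears. A perturbation introduced at time $s$ therefore grows by at most $\sigma_t/\sigma_s$ by time $t$. This ratio is exactly the weight in the formal theorem.

### 3.2 Neither propagators nor covariance inequalities are needed

We know of no written proof of the theorem other than the original. A second can be assembled from standard estimates for flow matching, such as those of Gao et al. (2023). Table 1 compares ours with both.

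| Step | Pan et al. | Standard estimates | This paper |
|---|---|---|---|
| Use of log-concavity | Quoted from Daniels | Brascamp–Lieb inequality, quoted | AM–GM on the line |
| Jacobian of the field | Quoted from Daniels | Posterior mean and covariance formulas | Posterior mean only |
| Propagation in time | Fundamental matrix, its inverse, Duhamel, Grönwall | One-sided Grönwall estimate | Triangle inequality |
| The weight $\sigma_t/\sigma_s$ | Integration of the Jacobian bound | Integration of the Jacobian bound | Built into the rescaling |

**Table 1.** What each proof uses.

**Remark 3.1.** Lemma H.4 of Pan et al. asserts that $\int_s^t\|\nabla_x b^\star_u\|_{\mathrm{op}}\,\mathrm du\le\log(\sigma_t/\sigma_s)$. This cannot hold as written: for $\kappa=1$, $s=0$ and $t=\tfrac12$, the right side is negative. The quoted estimate controls only the largest eigenvalue of $\nabla_xb_u^\star$. Their proof can be repaired by using that eigenvalue in the Grönwall step, so the theorem itself is unaffected.

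## 4 Related Work

**Contraction along heat flows.** The closest idea is due to Kim and Milman (2012). They build a contraction from a Gaussian onto a more log-concave measure, using the fact that the Ornstein–Uhlenbeck semigroup preserves log-concavity. Our rescaled flow is theirs up to a change of time and scale. Lemma A.2 derives it directly from the linear interpolant, so no semigroup or infinite-time limit appears.

**Stability of generative flows.** Gao et al. (2023), Daniels (2025) and Stéphanovitch (2026) bound the spatial Jacobian of interpolant fields, in more general settings than ours. Chewi et al. (2025, 2026) study how the Kim–Milman map varies with its target. They start from a one-sided Hessian bound and derive a differential inequality for the distance between two trajectories. Step S3 is a counterpart of that inequality for matrix norms.

**Classical tools.** Lemma A.1 is a special case of the theorem of Prékopa (1973). Its proof is the standard quantile argument, which goes back to Henstock and Macbeath (1953); see Gardner (2002, Section 4). The posterior mean identity in Lemma A.2 is Tweedie's formula (Efron, 2011). Estimating a norm over one small Euler step is the logarithmic-norm idea of Lozinskii (1958) and Dahlquist (1959). Our contribution is to combine these into a short, complete proof of the theorem.

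## 5 Discussion

The proof separates the two things that determine the sensitivity of a flow policy. Log-concavity fixes the sign of one symmetric matrix, and the observation enters only as a forcing term.

**Scope.** Like the original theorem, the result concerns the ideal field, integrated exactly. A learned field need not split as in S2, and for multimodal actions the required concavity can fail.

## Appendix A: Proof of the expressivity bound

### A.1 Formal statement of Theorem 1

Fix a norm $\|\cdot\|_\circ$ on $d\times m$ matrices such that $\|XY\|_\circ\le\|X\|_{\mathrm{op}}\|Y\|_\circ$ for every $d\times d$ matrix $X$. The operator and Frobenius norms are examples.

**Definition A.1.** A density $e^{-V}$ on $\mathbb R^d$ is *$\kappa$-log-concave*, for $\kappa>0$, if $V$ is $C^2$ and $\nabla^2V\succeq\kappa\mathbf I$ everywhere.

**Theorem 2 (Pan et al., 2025, Theorem 2).** *In the setting of Section 2, let each $\rho_1(\cdot\mid o)$ be $\kappa$-log-concave. Then for every $t\in[0,1]$,*

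$$
\|\nabla_o\Phi_{0,t}(z,o)\|_\circ\le\int_0^t\sqrt{\frac{\kappa(1-t)^2+t^2}{\kappa(1-s)^2+s^2}}\;\|\nabla_o b^\star_s(a_s\mid o)\|_\circ\,\mathrm ds. \tag{A.1}
$$

*Consequently,*

$$
\|\nabla_o\Phi_{0,1}(z,o)\|_\circ\le\sqrt{1+\kappa^{-1}}\int_0^1\|\nabla_o b^\star_s(a_s\mid o)\|_\circ\,\mathrm ds. \tag{A.2}
$$

Bounding the integrand of (A.2) by $L$ gives Theorem 1.

### A.2 Supporting lemmas

**Lemma A.1 (Smoothing).** *If $g:\mathbb R^d\to(0,\infty)$ is log-concave and $r>0$, then*

$$
G(y)=\int_{\mathbb R^d}g(a)\,e^{-|a-y|^2/(2r)}\,\mathrm da
$$

*is positive, smooth and log-concave.*

*Proof.* The concave function $\log g$ is continuous and lies below an affine function. Hence the integrals below are finite and continuous in $y$, and $G$ may be differentiated under the integral to any order.

Gaussian convolution can be performed one coordinate at a time. It therefore suffices to prove log-concavity of

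$$
\tilde g(y)=\int_{\mathbb R}f(y,u)\,\mathrm du,\qquad f(y,u)=g(y+ue_i)\,e^{-u^2/(2r)}.
$$

Here $f$ is positive, continuous and jointly log-concave. Fix $y_0,y_1$, and let $u_j(p)$ be the $p$-quantile of the density $f(y_j,\cdot)/\tilde g(y_j)$. Each $u_j$ is an increasing $C^1$ bijection from $(0,1)$ onto $\mathbb R$, and $f(y_j,u_j)\,u_j'=\tilde g(y_j)$. Substitute $u=(u_0+u_1)/2$, then apply log-concavity to the first factor and AM–GM to the second:

$$
\begin{aligned}
\tilde g\Big(\frac{y_0+y_1}2\Big)
&=\int_0^1 f\Big(\frac{y_0+y_1}2,\frac{u_0+u_1}2\Big)\,\frac{u_0'+u_1'}2\,\mathrm dp\\
&\ge\int_0^1\sqrt{f(y_0,u_0)f(y_1,u_1)}\,\sqrt{u_0'u_1'}\,\mathrm dp
=\sqrt{\tilde g(y_0)\,\tilde g(y_1)}.
\end{aligned}
$$

So $\log\tilde g$ is continuous and midpoint concave, hence concave. ∎

**Lemma A.2 (Splitting).** *For $0\le t<1$ and all $x,o$, there is a symmetric matrix $H\succeq0$ such that*

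$$
\nabla_x b^\star_t(x\mid o)=\frac{\dot\sigma_t}{\sigma_t}\,\mathbf I-H.
$$

*Proof.* The function $g(a)=\rho_1(a\mid o)\,e^{\kappa|a|^2/2}$ is positive and log-concave. Put $y=tx/\sigma_t^2$ and $r=(1-t)^2/\sigma_t^2$, and let $G$ be as in Lemma A.1. By Bayes' rule and completing the square, the density of $A$ given $I_t=x$ is proportional to

$$
g(a)\exp\Big(-\frac{\kappa|a|^2}2-\frac{|x-ta|^2}{2(1-t)^2}\Big)\ \propto\ g(a)\,e^{-|a-y|^2/(2r)}.
$$

Differentiating $G$ shows that this density has mean $y+r\nabla\log G(y)$. Since $\dot I_t=(A-I_t)/(1-t)$,

$$
b^\star_t(x\mid o)=\frac{y-x+r\nabla\log G(y)}{1-t}
=\frac{\dot\sigma_t}{\sigma_t}\,x+\frac{1-t}{\sigma_t^2}\,(\nabla\log G)\Big(\frac{tx}{\sigma_t^2}\Big).
$$

The last step uses $t-\sigma_t^2=(1-t)\big(t-\kappa(1-t)\big)=(1-t)\,\sigma_t\dot\sigma_t$. Thus the claimed identity holds with

$$
H=-\frac{t(1-t)}{\sigma_t^4}\,\nabla^2\log G(y), \tag{A.3}
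$$

which is symmetric, and positive semidefinite by Lemma A.1. ∎

### A.3 Proof of Theorem 2

Measure both sensitivities in units of $\sigma_t$:

$$
N_t=\frac{\nabla_o\Phi_{0,t}(z,o)}{\sigma_t},\qquad F_t=\frac{\nabla_o b^\star_t(a_t\mid o)}{\sigma_t}.
$$

Let $H_t$ be the matrix of Lemma A.2 at $x=a_t$. Differentiating (2.1) in $o$ gives, for almost every $t$,

$$
\tfrac{\mathrm d}{\mathrm dt}(\sigma_tN_t)=\dot\sigma_tN_t-\sigma_tH_tN_t+\sigma_tF_t.
$$

The term $\dot\sigma_tN_t$ cancels, leaving

$$
\dot N_t=-H_tN_t+F_t,\qquad N_0=0. \tag{A.4}
$$

For such a $t$ and small $h>0$, the symmetric matrix $\mathbf I-hH_t$ has eigenvalues in $[0,1]$, so its operator norm is at most $1$. By the triangle inequality,

$$
\|N_t+h\dot N_t\|_\circ=\|(\mathbf I-hH_t)N_t+hF_t\|_\circ\le\|N_t\|_\circ+h\|F_t\|_\circ.
$$

Subtract $\|N_t\|_\circ$, divide by $h$, and let $h\downarrow0$. This shows that the absolutely continuous function $\|N_t\|_\circ$ has derivative at most $\|F_t\|_\circ$ almost everywhere. Hence

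$$
\|N_t\|_\circ\le\int_0^t\|F_s\|_\circ\,\mathrm ds\qquad\text{for all }t\in[0,1].
$$

Multiplying by $\sigma_t$ gives (A.1). Finally, $\sigma_1=1$, and Cauchy–Schwarz gives

$$
1=\big((1-s)+s\big)^2\le(\kappa^{-1}+1)\,\sigma_s^2.
$$

So $\sigma_1/\sigma_s\le\sqrt{1+\kappa^{-1}}$, which gives (A.2). ∎

## Appendix B: The theorem contains the covariance bound

This appendix is not used in the proof above.

Let $X$ be $\kappa$-log-concave, let $v$ be a unit vector, and take $A=X+ov$ with $o\in\mathbb R$. Then $b_t^\star(x\mid o)=ov+b_t^\star(x-tov\mid0)$, so $\Phi_{0,t}(z,o)=\Phi_{0,t}(z,0)+tov$. Therefore

$$
N_t=n_tv,\qquad n_t=\frac t{\sigma_t},\qquad \dot n_t=\frac{\kappa(1-t)}{\sigma_t^3}.
$$

The identities (A.3) and (A.4) do not rely on the sign of $H_t$. By (A.4), $F_t=\dot n_tv+n_tH_tv$, so inequality (A.1) reads

$$
\int_0^t\big(|\dot n_sv+n_sH_sv|-\dot n_s\big)\,\mathrm ds\ge0. \tag{B.1}
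$$

Work at $o=0$ and let $s\downarrow0$. In (A.3) we have $y\to0$ and $r\to\kappa^{-1}$, so differentiating $G$ twice gives $\nabla^2\log G(y)\to\kappa^2\,\mathrm{Cov}(X)-\kappa\mathbf I$. It follows that $H_s/s\to\kappa^{-1}\mathbf I-\mathrm{Cov}(X)$. Both $n_s/s$ and $\dot n_s$ tend to $\kappa^{-1/2}$. The integrand of (B.1), divided by $s^2$, thus tends to

$$
\kappa^{-1/2}\big(\kappa^{-1}-v^\top\mathrm{Cov}(X)\,v\big).
$$

By (B.1), this limit is nonnegative. Since $v$ was arbitrary, (A.1) implies $\mathrm{Cov}(X)\preceq\kappa^{-1}\mathbf I$, the covariance bound of Brascamp and Lieb (1976).
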